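# Monotone Experimentation with Dependent Arms: A Counterexample and Short Proofs of Restricted Versions

Claude

*Autonomous unpublished manuscript*

## Abstract

The source paper [S] claims that in a two-state bandit with dependent arms, monotonicity and single-crossing of static rewards make the optimal action increasing in the belief. This claim is false, so no proof of it at full strength exists. I give a three-action counterexample that can be checked by hand and works for every horizon of at least two periods, including the infinite horizon. I then give short proofs of the claim under each of three extra restrictions: two actions (a known case), a discount factor below an explicit bound that depends on the rewards, or conclusive failures with higher actions weakly more informative. With an infinite horizon and at least three actions, no restriction on static rewards alone, or on the discount factor alone, restores the claim.

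---

When the arms of a bandit depend on a common unknown state, each action both earns a reward and tests that state. If higher actions are better suited to the high state, a myopic decision maker chooses higher actions as she grows more optimistic. The main theorem of [S], its Proposition 3, asserts that a forward-looking decision maker does the same, however informative the different actions are. I call this assertion *the Claim*.

My aim was a simpler proof of the Claim. That aim cannot be met, because the Claim is false. In the example below, all of its hypotheses hold strictly and every action is statically optimal on an interval. Yet the unique optimal actions at the priors $0,\ 1/5,\ 4/5,\ 1$ are $1,\ 2,\ 1,\ 3$. I identify the faulty step in the original argument, prove three restricted versions, and show that conditions on static rewards alone can suffice only for two actions.

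The closest earlier work concerns two arms and two states. Feldman (1962) solved the symmetric problem, and Kelley (1974) characterized optimal play for Bernoulli arms under a two-point prior. Keener (1985) obtained a cutoff rule for the infinite horizon, and Camargo (2007) obtained cutoff rules for a class of correlated two-armed bandits. My two-action proof is the classical argument of interchanging two actions, which goes back to Feldman and which [S] also uses. I claim no novelty for that case.

With more arms, the closest work is [S] itself. Its Section 1.6.4 has a two-period example with the pattern $1,2,1,3$, in which the lowest action is the most informative. There the pattern is attributed to a violation of the monotonicity assumption. I borrow the mechanism and show that it operates when all the assumptions hold. The other tools used here are standard: revealed preference, convexity, and upper bounds preserved by the Bellman equation. No result of [S] is assumed.

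## 1 The Individual's Problem

### 1.1 Setup

The state is high or low and never changes. The prior that it is high is $p$. In each of $T\le\infty$ periods, a decision maker with discount factor $\delta\in(0,1)$ chooses an action $k\in\{1,\dots,N\}$, where $N\ge2$.

Action $k$ succeeds with probability $\alpha_k$ in the high state and $\beta_k$ in the low state, independently of the past given the state. The outcome is observed. Success pays $y_{Hk}$ and failure pays $y_{Lk}<y_{Hk}$. The *static rewards* are

$$H_k=\alpha_ky_{Hk}+(1-\alpha_k)y_{Lk},\qquad L_k=\beta_ky_{Hk}+(1-\beta_k)y_{Lk},$$

and I write $y_k(p)=pH_k+(1-p)L_k$. I omit the normalizing factor $1-\delta$ used in [S], which affects no decision.

### 1.2 The Assumptions and the Claim

The assumptions of [S], its conditions (3) and (4), are monotonicity and single-crossing. With actions labeled as in its condition (6), they read

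$$H_k>L_k\quad\text{for all }k,\tag{M}$$

$$H_1<\dots<H_N\quad\text{and}\quad L_1>\dots>L_N.\tag{SC}$$

Call a problem as in Section 1.1 *admissible* if both hold. In such a problem $\alpha_k>\beta_k$ for all $k$.

**The Claim** ([S], Proposition 3). *In every admissible problem, the optimal action is nondecreasing in $p$.*

To make tie-breaking irrelevant, I use strong forms of both this conclusion and its failure.

* Optimal choice is *monotone* if, whenever $p<p'$, every action optimal at $p$ is at most every action optimal at $p'$. The sets on which the actions are optimal are then ordered intervals, some possibly empty.
* There is a *reversal* if, for some $p<p'$, every action optimal at $p$ exceeds every action optimal at $p'$. No optimal rule is then nondecreasing.

For finite $T$, these terms refer to the first period.

### 1.3 Plans and Values

A *plan* $\sigma$ assigns an action to each history. Let $H(\sigma)$ and $L(\sigma)$ be its expected discounted rewards in the two states. For weights $\lambda,\mu\ge0$, define

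$$W(\lambda,\mu)=\max_\sigma\{\lambda H(\sigma)+\mu L(\sigma)\}.$$

Let $W_k$ be the same maximum over plans that begin with $k$. The maxima are attained, as in any discounted problem with finitely many actions and outcomes. As maxima of linear functions, $W$ and $W_k$ are convex and homogeneous of degree one. We have $W=\max_kW_k$, and conditioning on the first outcome gives

$$W_k(\lambda,\mu)=\lambda H_k+\mu L_k+\delta W(\alpha_k\lambda,\beta_k\mu)+\delta W\big((1-\alpha_k)\lambda,(1-\beta_k)\mu\big).\tag{1}$$

With a finite horizon, the $W$ on the right has one period fewer. A superscript $n$ denotes the number of periods remaining, with $W^0=0$. Since rewards are bounded, the $n$-period values converge to the infinite-horizon values.

Put $V(p)=W(p,1-p)$ and $V_k(p)=W_k(p,1-p)$. Action $k$ is optimal at $p$ when $V_k(p)=V(p)$. At $p=0$ and $p=1$, the continuation value in (1) does not depend on $k$. Under (SC), therefore, only action $1$ is optimal at $0$ and only action $N$ is optimal at $1$.

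Two observations will be useful. First, adding one constant to every $H_k$, or to every $L_k$, changes the values of all plans equally and so changes no decision.

Second, these definitions make sense for arbitrary static rewards and success probabilities, if outcomes are regarded purely as signals. Whenever (M) and (SC) hold and $\alpha_k>\beta_k$ for all $k$, such data come from an admissible problem. As in equation (25) of [S], take

$$y_{Lk}=L_k-\beta_k\frac{H_k-L_k}{\alpha_k-\beta_k},\qquad y_{Hk}=y_{Lk}+\frac{H_k-L_k}{\alpha_k-\beta_k}.\tag{2}$$

## 2 The Shape of the Decision Rule

The first result refutes the Claim.

**Proposition 1.** *Let $\delta=1/4$ and $2\le T\le\infty$, and consider the following admissible problem.*

| $k$ | $\alpha_k$ | $\beta_k$ | $y_{Hk}$ | $y_{Lk}$ | $H_k$ | $L_k$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 1/2 | 1 | −1 | 1 | 0 |
| 2 | 1 | 3/4 | 9 | −31 | 9 | −1 |
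| 3 | 1 | 3/4 | 257 | −4867 | 257 | −1024 |

*The unique optimal first actions at $p=0,\ 1/5,\ 4/5,\ 1$ are $1,\ 2,\ 1,\ 3$, respectively.*

The set on which action 1 is optimal is not an interval, so relabeling the actions cannot help. The second result gives cases in which the conclusion of the Claim does hold.

**Proposition 2.** *Assume (SC) and $\alpha_k\ge\beta_k$ for all $k$. For any horizon, optimal choice is monotone under each of the following conditions:*

*(i) $N=2$;*

*(ii) for every $j<N$,*
$$\frac{\delta}{1-\delta}<\max\left\{\frac{H_{j+1}-H_j}{H_N-H_1},\ \frac{L_j-L_{j+1}}{L_1-L_N}\right\};$$

*(iii) $\alpha_k=1$ for all $k$, and $\beta_1\ge\dots\ge\beta_N$.*

The third result shows that the failure does not depend on the particular rewards or discount factor of Proposition 1.

**Proposition 3.** *Let $N\ge3$ and $T=\infty$. An admissible problem with a reversal, and with $0<\beta_k<\alpha_k<1$ for all $k$, exists*

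*(i) for any prescribed static rewards satisfying (M) and (SC), at every $\delta$ sufficiently close to one;*

*(ii) for any prescribed $\delta\in(0,1)$, with suitably chosen static rewards.*

Propositions 2(i) and 3(i) together give the exact scope of the Claim.

**Corollary 1.** *Let $T=\infty$ and fix static rewards satisfying (M) and (SC). Optimal choice is monotone for all discount factors and all success probabilities with $\alpha_k>\beta_k$ if and only if $N=2$.*

After a brief interpretation, I prove Propositions 1 and 2. Proposition 3 is proved in the Appendix.

### 2.1 Interpretation

In Proposition 1, a myopic decision maker switches from action 1 to action 2 at $p=1/9$, and to action 3 at $p=33/41$. Action 2 is a small bet on the high state, action 3 is a large bet, and action 1 is the best test.

At $p=1/5$ the large bet is a distant prospect. Information is then worth little, and the current gain from action 2 prevails. At $p=4/5$ the large bet is nearly worth making, and it pays to return to action 1 for a sharper test. Thus the comparison between actions 1 and 2 depends on the stakes of a third action, which (SC) does not bound.

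Assumption (M) cannot prevent this. Adding a large constant to every $H_k$ makes (M) true without changing any decision.

### 2.2 The Formal Argument: The Counterexample

**Proof of Proposition 1:** Admissibility is read off the table, and the priors $0$ and $1$ were handled in Section 1.3.

Subtract $1$ from every $H_k$. Let $x=p/(1-p)$, and write $v(x)=W(x,1)$ and $v_k(x)=W_k(x,1)$. The current rewards in (1) become

$$u_1(x)=0,\qquad u_2(x)=8x-1,\qquad u_3(x)=256x-1024.$$

Each is at most $16x^2$, because $16x^2-u_2(x)=(4x-1)^2$ and $16x^2-u_3(x)=16(x-8)^2$. A failure reveals the low state, where the value is zero. By homogeneity, (1) therefore reads

$$v_1^{n+1}(x)=\tfrac18v^n(2x),\qquad v_k^{n+1}(x)=u_k(x)+\tfrac3{16}v^n\!\left(\tfrac43x\right)\quad(k=2,3).$$

If $0\le v^n(x)\le A_nx^2$ for all $x\ge0$, it follows that

$$0\le v_1^{n+1}(x)\le\tfrac12A_nx^2,\qquad u_k(x)\le v_k^{n+1}(x)\le u_k(x)+\tfrac13A_nx^2\quad(k=2,3).\tag{3}$$

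The sequence $A_n=24(1-3^{-n})$ starts at $A_0=0$, increases, and satisfies $A_{n+1}=16+A_n/3$. By induction, the bound on $v^n$ and (3) hold with this sequence for every $n$. They hold for $n=\infty$ by taking limits. Now set $n=T-1\ge1$.

At $p=1/5$ we have $x=1/4$, and (3) gives

$$v_1^T\le\tfrac34,\qquad v_2^T\ge1,\qquad v_3^T\le-960+\tfrac12.$$

So only action 2 is optimal.

At $p=4/5$ we have $x=4$, $u_2(4)=31$ and $u_3(4)=0$, so (3) gives

$$\max\{v_2^T,v_3^T\}\le159-128\cdot3^{-n}.$$

The plan that always takes action 3 shows that $v^n(8)\ge u_3(8)\cdot\frac43(1-4^{-n})$, where $u_3(8)=1024$. Hence

$$v_1^T=\tfrac18v^n(8)\ge\tfrac{512}3-\tfrac{512}3\,4^{-n}.$$

Since $512/3>159$ and $\frac{512}3\,4^{-n}\le128\cdot3^{-n}$ for $n\ge1$, only action 1 is optimal. Q.E.D.

### 2.3 Where the Original Argument Fails

The proof in [S] rests on its statement (29), that the Bellman operator preserves increasing differences between actions. The example refutes this at the first iteration. The difference $V_2^1-V_1^1$ is increasing, as is $V_3^1-V_2^1$. Yet $V_2^2-V_1^2$ is positive at $1/5$ and negative at $4/5$.

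The error is in the passage from (34) to (35) of [S]. The continuation value is written there as a sum of terms, each multiplied by the indicator that the belief lies in a given interval. These indicators are then moved outside the expectation. But they are functions of the *posterior*, and (35) evaluates them at the *prior*. In effect, tomorrow's action is chosen before today's outcome is seen.

### 2.4 The Formal Argument: Monotone Policies

**Proof of Proposition 2(i):** Let $r_k(p)=\alpha_kp+\beta_k(1-p)$. The posteriors after success and failure are

$$P_{Hk}(p)=\frac{\alpha_kp}{r_k(p)},\qquad P_{Lk}(p)=\frac{(1-\alpha_k)p}{1-r_k(p)},$$

each set equal to $p$ if its denominator vanishes. Define

$$E_kf=r_k\,f(P_{Hk})+(1-r_k)\,f(P_{Lk}),$$

so that $V_k^{n+1}=y_k+\delta E_kV^n$. These operators have three properties.

* $E_k$ leaves affine functions unchanged, because the expected posterior is the prior.
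* $E_1E_2=E_2E_1$, because the likelihood of two outcomes in either state does not depend on their order.
* $E_k$ preserves nondecreasing functions. Indeed, $P_{Lk}\le P_{Hk}$, and raising $p$ weakly raises both posteriors and the weight $r_k$ on the higher one.

Let $d=y_2-y_1$, which is strictly increasing by (SC), and let $D^n=V_2^n-V_1^n$. With two actions,

$$V^n=V_1^n+\max\{D^n,0\}=V_2^n-\min\{D^n,0\}.$$

Use the first expression after action 2 and the second after action 1. For $n\ge1$, this gives

$$V_2^{n+1}=y_2+\delta y_1+\delta^2E_2E_1V^{n-1}+\delta E_2\max\{D^n,0\},$$

$$V_1^{n+1}=y_1+\delta y_2+\delta^2E_1E_2V^{n-1}-\delta E_1\min\{D^n,0\}.$$

Subtracting,

$$D^{n+1}=(1-\delta)d+\delta E_2\max\{D^n,0\}+\delta E_1\min\{D^n,0\}.$$

Since $D^1=d$, induction shows that $D^n-(1-\delta)d$ is nondecreasing for every $n$, and hence in the limit. So $V_2-V_1$ is strictly increasing at every horizon. Q.E.D.

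**Proof of Proposition 2(ii):** Let $\sigma$ be optimal at $p$, and let $\sigma'$ be optimal at $p'>p$. The payoff of $\sigma'$ minus that of $\sigma$ is affine in the prior. It is nonpositive at $p$ and nonnegative at $p'$, so it is nonpositive at $0$ and nonnegative at $1$.

Suppose that $\sigma$ begins with $k$ and $\sigma'$ begins with $j<k$. Bounding all later rewards by their extreme values gives

$$0\le H(\sigma')-H(\sigma)\le-(H_{j+1}-H_j)+\tfrac{\delta}{1-\delta}(H_N-H_1),$$

$$0\le L(\sigma)-L(\sigma')\le-(L_j-L_{j+1})+\tfrac{\delta}{1-\delta}(L_1-L_N).$$

By hypothesis one of the two right-hand sides is negative, a contradiction. Q.E.D.

**Proof of Proposition 2(iii):** By Section 1.3 it suffices to consider $p\in(0,1)$. Let $z=(1-p)/p$. For $j<k$, equation (1) gives

$$\frac{W_k(1,z)-W_j(1,z)}z=\frac{H_k-H_j}z+c-\delta\,\frac{W(1,\beta_jz)-W(1,\beta_kz)}z,$$

where $c=L_k-L_j+\delta(\beta_j-\beta_k)W(0,1)$ does not depend on $z$.

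The last fraction is zero if $\beta_j=\beta_k$. Otherwise it is $\beta_j-\beta_k>0$ times the slope of the chord of the convex function $W(1,\cdot)$ over $[\beta_kz,\beta_jz]$. In both cases it is nondecreasing in $z$.

The whole expression is thus strictly decreasing in $z$, and so strictly increasing in $p$. If $k$ is weakly preferred to $j$ at one prior, it is strictly preferred at every higher prior. Q.E.D.

### 2.5 Two Applications: R&D and Job Assignment

Proposition 2 covers the decision problems in both worked applications of [S]. In its R&D model (Section 1.7), the testing and launch actions have $\alpha_k=1$ and a common $\beta_k$. Abandonment is uninformative, so its signal can be represented by $\alpha_1=\beta_1=1$. Part (iii) then applies.

In its labor market model (Section 2.5), one firm has a single job and the other has two. Part (i) applies to the second firm's own assignment problem. I do not examine the equilibrium analysis of [S].

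## 3 Conclusion

Monotonicity and single-crossing of static rewards guarantee a monotone optimal rule for two actions, but not for three or more. The main theorem of [S] therefore needs an additional hypothesis. Sufficient impatience relative to the reward gaps is one such hypothesis. Conclusive failures, with higher actions weakly more informative, are another. I have not characterized all the information structures under which the optimal rule is monotone.

## Appendix: Proof of Proposition 3

### Preliminaries

It suffices to find a reversal with static rewards satisfying (M) and (SC) and signals satisfying only $0\le\beta_k\le\alpha_k\le1$.

To see this, fix $\delta$ and the static rewards, and change each success probability by at most $\eta$. For any plan and either state, the two outcome sequences can be coupled so that their first $t$ outcomes differ with probability at most $t\eta$. The plan's payoff therefore changes by at most

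$$\eta\,\max\{H_N-H_1,\ L_1-L_N\}\sum_{t\ge0}t\delta^t.$$

This bound is uniform over plans, so each $V_k(p)$ is continuous in the probabilities. Actions that are not optimal at the two priors of a reversal stay so after a small change, and the reversal persists. We may thus move to $0<\beta_k<\alpha_k<1$ and apply (2).

### Part (i): Prescribed Static Rewards

Work with the losses $h_k=H_N-H_k$ and $\ell_k=L_1-L_k$, in units such that $h_1=1$. Then

$$1=h_1>\dots>h_N=0,\qquad0=\ell_1<\dots<\ell_N.$$

Since $N\ge3$, we have $h_2>0$. Set $a=2h_2/3\in(0,1)$ and choose

$$(\alpha_1,\beta_1)=(1,\tfrac18),\qquad(\alpha_2,\beta_2)=(a,0),\qquad\alpha_k=\beta_k=\tfrac12\quad(k\ge3).$$

Let $J(z)$ be the least discounted loss with weight $1$ on the high state and weight $z=(1-p)/p$ on the low state. Let $J_k(z)$ be the least such loss among plans beginning with $k$. Losses are nonnegative, so $J$ is nondecreasing. No further loss is incurred once the state is known, so (1) becomes

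$$J_1(z)=1+\delta J(z/8),$$

$$J_2(z)=h_2+z\ell_2+\delta(1-a)J\big(z/(1-a)\big),$$

$$J_k(z)=h_k+z\ell_k+\delta J(z)\qquad(k\ge3).$$

Put $\varepsilon=1-\delta$ and $z_0=2\varepsilon/\ell_N$, and assume $2\varepsilon\le h_{N-1}$.

*For $\delta$ near one, only action 1 is optimal at $z_0$.* Taking action 1 once and then action $N$ forever shows that $J(z_0)\le1+\delta/4<5/4$. If some $k\ge3$ were optimal, we would have $J(z_0)=(h_k+z_0\ell_k)/\varepsilon\ge2$. If action 2 were optimal, monotonicity of $J$ would give $J(z_0)\ge h_2+\delta(1-a)J(z_0)$, that is,

$$J(z_0)\ge\frac{h_2}{1-\delta(1-a)}.$$

The right side tends to $h_2/a=3/2$ as $\delta\to1$. So only action 1 is optimal for $\delta$ near one, and in particular $J(z_0)\ge1$.

*For $\delta$ near one, action 1 is not optimal at $8z_0$.* By the previous step,

$$J_1(8z_0)=1+\delta J(z_0)\ge1+\delta.$$

Consider instead the plan that takes action 2 until it succeeds, but at most $m=\lceil\varepsilon^{-1/2}\rceil$ times. It takes action $N$ forever after a success, and action 1 forever after $m$ failures. Its loss is at most $h_2/a+(1-a)^m/\varepsilon$ in the high state and at most $m\ell_2$ in the low state. Hence

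$$J(8z_0)\le\frac32+\frac{(1-a)^m}{\varepsilon}+16\,\varepsilon m\,\frac{\ell_2}{\ell_N}.$$

This bound tends to $3/2$ as $\delta\to1$, while $1+\delta\to2$.

Since $8z_0$ corresponds to a lower prior than $z_0$, there is a reversal. Q.E.D.

### Part (ii): A Prescribed Discount Factor

Choose $b\in(\delta,1)$ and let $S=1/[\delta(1-b)]$, which exceeds $4$. Take numbers $s_1<\dots<s_N$ with $s_1=0$, $s_2=1$ and $s_3=S$. The static rewards $H_k=1+2s_k$ and $L_k=-s_k^2$ satisfy (M) and (SC). Let $(\alpha_1,\beta_1)=(1,b)$, and let $\alpha_k=\beta_k=1/2$ for $k\ge2$.

Subtract $1$ from every $H_k$, and define $x$, $v$ and $v_k$ as in Section 2.2. The current rewards are $u_k(x)=2s_kx-s_k^2\le x^2$, and (1) reads

$$v_1(x)=\delta b\,v(x/b),\qquad v_k(x)=u_k(x)+\delta v(x)\quad(k\ge2).$$

Because $\delta<b$, induction on the horizon gives $v(x)\le x^2/(1-\delta)$.

At $x=1$, taking action 2 forever yields $1/(1-\delta)$, whereas $v_1(1)\le(\delta/b)/(1-\delta)$. So action 1 is not optimal there.

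At $x=S/2>1$, if some $k\ge2$ were optimal, we would have

$$v(S/2)=\frac{u_k(S/2)}{1-\delta}\le\frac{S-1}{1-\delta}.$$

But taking action 1, followed by action 3 forever after a success and action 1 forever after a failure, yields

$$\frac{\delta b\,u_3\big(S/(2b)\big)}{1-\delta}=\frac{\delta(1-b)S^2}{1-\delta}=\frac S{1-\delta}.$$

So only action 1 is optimal at this higher prior, and there is a reversal. Q.E.D.

## References

[S] The source paper: a manuscript on multi-armed bandits with dependent arms, carrying a Federal Reserve Bank of Minneapolis disclaimer. The copy used omits the title and authors; its closing reference to ongoing work suggests P. Kehoe and E. Pastorino. Section and equation numbers refer to that copy.

Camargo, B. (2007). Good news and bad news in two-armed bandits. *Journal of Economic Theory* 135, 558–566.

Feldman, D. (1962). Contributions to the "two-armed bandit" problem. *Annals of Mathematical Statistics* 33, 847–856.

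Keener, R. (1985). Further contributions to the "two-armed bandit" problem. *Annals of Statistics* 13, 418–422.

Kelley, T. A. (1974). A note on the Bernoulli two-armed bandit problem. *Annals of Statistics* 2, 1056–1062.
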